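# Spurious limits of the on-line partition in the Regional Adaptive algorithm

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* adaptive sampler; bimodal distribution; log-concavity; Mahalanobis distance; stochastic approximation

*MSC 2010:* Primary 65C40; secondary 62L20

**Abstract:** The OPRA sampler splits the sample space with a hyperplane through the point that is equally Mahalanobis-distant from two regional means. We ask whether this frontier ends up between the modes of a bimodal target, and show that it need not. We consider one chain with two regions on a compact box, a long pre-adaptation, well-separated modes, and almost every small value of the covariance regularization. In dimension one, take positive log-concave modes of weights $w>1/2$ and $1-w$, and start the frontier at a draw from the target. With probability asymptotically at least $2w-1$, the frontier converges to a point that leaves almost all the mass on one side. This constant is best possible. In any dimension, for two spherical normal modes of which the lighter is at most five times wider, an open set of initial hyperplanes leads to a limit behind the heavier mode. In dimension one, a simple bound on the position of the frontier removes the problem.

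**Résumé :** Nous montrons que la frontière de l'algorithme OPRA ne sépare pas toujours deux modes éloignés. En dimension un, pour des modes log-concaves de poids $w>1/2$ et $1-w$ et une frontière initiale tirée selon la cible, la probabilité d'échec est asymptotiquement au moins $2w-1$, et cette constante est optimale. Ces résultats supposent une longue pré-adaptation et valent pour presque toute petite régularisation.

## 1. INTRODUCTION

Adaptive Markov chain Monte Carlo (MCMC) methods tune their proposal distribution from their own output. The Adaptive Metropolis sampler of Haario et al. [2001] learns a single covariance matrix. For multimodal targets, the Regional Adaptive (RAPT) algorithm of Craiu et al. [2009] learns one matrix in each region of a partition supplied by the user. Bai et al. [2011] learn the partition too, by fitting a normal mixture.

Grenon-Godbout and Bédard [2021] propose a cheaper alternative, OPRA. Its frontier is orthogonal to the segment joining two regional means, and crosses it at the point whose Mahalanobis distances to the two means agree. A simpler version, OPRA$_0$, uses the midpoint. These authors study ergodicity, and report from simulations that the partition is robust to its initial position. They also notice that on unimodal targets the Mahalanobis rule pushes the frontier to the side of the density, so that one region effectively disappears.

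Can the same thing happen when there are two modes, however far apart? Ergodicity does not settle this, since every partition yields a kernel that preserves the target.

In this paper, we show that it can. We work with one chain and two regions on a compact box, in the limit of long pre-adaptation. For targets with an axial symmetry, Theorem 1 identifies the limit of the frontier under explicit spread and stability conditions. Theorem 2 applies this to well-separated modes, for almost every small regularization. The modes may be log-concave in dimension one, or spherical normal with comparable scales in any dimension. A function of one mode's shape, compared with the ratio of the weights, tells when the frontier is pushed away from the valley. In dimension one we also obtain a converse (Theorem 3), the sharp bound $2w-1$ on the probability of failure (Corollary 1), and a repair (Theorem 4).

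## 2. SPURIOUS PARTITIONS IN THE LITERATURE

The midpoint rule is the sequential $k$-means procedure of MacQueen [1967], driven by MCMC output. For independent data, Dasgupta et al. [2022] prove that a class of on-line $k$-means methods approaches the stationary points of the $k$-means cost. Qian et al. [2020] describe the spurious local minima of that cost for separated mixtures. Both works rely on the cost function, and we know of no analogue for OPRA.

Two earlier observations are close in spirit to ours. Xu et al. [2018] show that EM for two normal components, with fixed unequal weights, can have a spurious fixed point. It is also well known that a cluster measured in its own Mahalanobis metric can inflate and absorb its neighbours, which is why Gustafson and Kessel [1979] constrain the determinants. We are not aware of any earlier result on the limit of the OPRA frontier.

We use the differential equation method of stochastic approximation (Benaïm [1999]) and the coupling idea of Roberts and Rosenthal [2007]. The usual laws of large numbers for adaptive MCMC, reviewed by Laitinen and Vihola [2024], require successive kernels to be close uniformly in the current state. A state lying between two successive frontiers changes proposal abruptly, so we prove the law that we need directly.

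## 3. FRAMEWORK

To see the mechanism, place two narrow modes of weights $w$ and $1-w$ at $0$ and $L$, and put the frontier in the left tail of the first. The right region holds nearly the whole target, with mean $(1-w)L$ and standard deviation $\sqrt{w(1-w)}\,L$. The frontier is thus about $\sqrt{(1-w)/w}$ standard deviations from the right mean, whatever $L$ is. The left region holds a log-concave tail, whose endpoint is at least one standard deviation from its mean. If $w>1/2$, OPRA restores the balance by moving the frontier further left.

The rest of this section fixes the notation. Section 4 relates the sampler to a differential equation, Section 5 contains the main results, and Section 6 gives examples.

### 3.1. OPRA Algorithm

Let $\pi$ be a continuous, strictly positive density on $\mathcal S=[a_-,a_+]\times[-A,A]^{d-1}$. From $X_t=x\in\mathcal S_i(t)$, a candidate $Y_{t+1}$ is drawn from
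$$(1-\beta)\sum_{j=1}^2\lambda_{i,j}(t)\,\mathcal N(x,\Sigma_j(t))+\beta\,\mathcal N(x,\Sigma_S(t))$$
and is accepted according to the Metropolis-Hastings rule.

The point $X_s$ is assigned, once and for all, to the region $\mathcal S_i(s-1)$ containing it. The points assigned to Region $i$ have mean $\bar x_i(t)$. The matrix $\Sigma_i(t)$ is $2.38^2/d$ times the sum of their empirical covariance and $\epsilon I_d$, where $\epsilon>0$ is the regularization. The matrix $\Sigma_S(t)$ is built likewise from all points. The weight $\lambda_{i,j}(t)$ is proportional to the average squared jump obtained with component $j$ from Region $i$. An empty average is $0$, and the weights are $1/2$ if both averages vanish.

With $a=\bar x_2-\bar x_1$, the frontier is the hyperplane orthogonal to $a$ through
$$\bar x_1+ka,\qquad k=\frac{\sqrt{z_2}}{\sqrt{z_1}+\sqrt{z_2}},\qquad z_i=a^T\Sigma_i^{-1}a .\tag{1}$$
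Region $i$ is the side containing $\bar x_i$.

All parameters keep their initial values until the end $t_0$ of the pre-adaptation, or until both regions have been visited if this is later. For $d\ge2$, the frontier is not updated while $\|a\|<\delta$, where $\delta>0$ is always taken small enough for the target and initial frontier at hand. For $d=1$ this safeguard is omitted: the frontier is a point $c_t$, and $\bar x_1<c_t<\bar x_2$ once adaptation has begun.

We say that the frontier *settles at* $c^*$ if the probability that it converges to the hyperplane $\{x_1=c^*\}$ tends to $1$ as $t_0\to\infty$.

### 3.2. Balanced points

Write $x=(x_1,x_\perp)$. We assume that $\pi(x_1,-x_\perp)=\pi(x_1,x_\perp)$, which is no restriction if $d=1$. Let $f$ be the marginal density of $x_1$.

For $c\in(a_-,a_+)$, let $p_i,m_i,v_i$ be the mass, mean and variance of $f$ to the left ($i=1$) and to the right ($i=2$) of $c$. Put
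$$s_i=\sqrt{v_i+\epsilon},\qquad e_i=|c-m_i|,\qquad D_i=e_i/s_i .$$
Applied to the exact moments of these two regions, rule (1) returns the frontier $x_1=r(c)$, where
$$r(c)=\frac{s_2m_1+s_1m_2}{s_1+s_2}=c+\frac{s_1s_2}{s_1+s_2}\,(D_2-D_1).\tag{2}$$
We call $c$ *balanced* if $r(c)=c$. Stability under tilting will be governed by the largest eigenvalue $\kappa(c)$ of
$$\frac{1}{p_1p_2(m_2-m_1)}\int x_\perp x_\perp^T\,\pi(c,x_\perp)\,dx_\perp ,\tag{3}$$
with $\kappa=0$ if $d=1$.

### 3.3. Targets with two modes

Let $w\in(0,1)$, $\omega=(1-w)/w$, and
$$\pi(x)\propto w\,h_1(x_1,x_\perp)+(1-w)\,h_2(x_1-L,x_\perp),$$
with $a_-=-A$, $a_+=L+A$ and any $A\ge L$. We consider two models.

- **(LC)** $d=1$, and $h_1,h_2$ are positive log-concave densities on $\mathbb R$.
- **(N)** $d\ge1$, and $h_j$ is the $\mathcal N(0,\sigma_j^2I_d)$ density, with $\sigma_2\le5\sigma_1$.

Let $Z_j$ be the first coordinate of a draw from $h_j$, and $H_j$ its distribution function. Let $\mu_\pi$ and $\sigma_\pi$ be the mean and standard deviation of $f$. Define
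$$R(c)=\{1-H_1(c)\}\,\frac{\{\mathbb E(c-Z_1\mid Z_1\le c)\}^2}{\operatorname{Var}(Z_1\mid Z_1\le c)} .$$

We use two classical facts. First, a nonnegative log-concave variable has variance at most its squared mean (Barlow and Proschan [1965]). Hence
$$R\ge1-H_1.\tag{4}$$
Second, $\mathbb E(c-Z\mid Z\le c)$ is nondecreasing in $c$ when $Z$ is log-concave (Bagnoli and Bergstrom [2005]). Truncation at $-A$ can only decrease this mean, and $f$ is a mixture of two truncated components. Therefore, for every $L$,
$$e_1(c)\le\max_j\mathbb E(c_0-Z_j\mid Z_j\le c_0)\qquad\text{for all }c\le c_0 .\tag{5}$$

## 4. THE AVERAGED DYNAMICS

In this section, for $d\ge2$, we freeze the frontier for good the first time the $\delta$-safeguard applies. This is harmless, because Lemma 2 is proved on an event where it never applies.

Let $\psi(x)=(1,x,xx^T)$ and, with $B$ ranging over half-spaces,
$$\Delta_t=\sup_{t'\ge t}\,\sup_B\Big\|\frac1{t'}\sum_{s=1}^{t'}\psi(X_s)1_B(X_s)-\int_B\psi\,\pi\Big\| .$$

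**Lemma 1.** *As $t\to\infty$, $\mathbb E\Delta_t\to0$ uniformly in $t_0$ and $X_0$; in particular $\Delta_t\to0$ almost surely. The same holds if $k$ in (1) is projected onto an interval $[k_0,1-k_0]$.*

*Proof.* Let $\gamma_t$ collect the adaptive parameters, the frontier being represented by its unit normal and offset. Constants $C$ do not depend on $t$, $t_0$ or $X_0$. All proposal covariances lie in a compact set of positive definite matrices. Proposal densities are thus bounded above, and bounded below on $\mathcal S\times\mathcal S$.

We first show that, for $t\ge2$,
$$\mathbb E\sum_{s<t}\|\gamma_{s+1}-\gamma_s\|\le C\log t .\tag{6}$$
The end of the pre-adaptation contributes one bounded term. A mean or covariance changes by $O(1/N)$ when it receives its $N$th point. The frontier is a Lipschitz function of these quantities until it is frozen.

For the weights, let $T_{ij}$ be the sum of the relevant squared jumps and $n_{ij}$ their number. Until $T_{i1}$ and $T_{i2}$ are both positive, $\lambda_{i,1}$ changes at most twice. Afterwards it is the logistic function of
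$$\log T_{i1}-\log n_{i1}-\log T_{i2}+\log n_{i2},$$
and each of these four terms is monotone in time. Up to time $t$, a positive $T_{ij}$ lies in $[\rho_t^2,Ct]$, where $\rho_t=\min_{s\le t}\|Y_s-X_{s-1}\|$. Since $\mathbb P(\rho_t<u)\le Ctu$ for $u\le1$, we have $\mathbb E\log^+(1/\rho_t)\le C\log t$. This proves (6).

Each kernel $P_\gamma$ preserves $\pi$ and satisfies $P_\gamma(x,\cdot)\ge\alpha\pi(\cdot)$ for a constant $\alpha>0$. Let $B_s(\eta)$ be the slab of half-width $C_0\eta$ around the time-$s$ frontier. For a suitable $C_0$, any $\gamma$ with $\|\gamma-\gamma_s\|\le\eta$ gives the same partition as $\gamma_s$ outside $B_s(\eta)$. The slab has volume $O(\eta)$ in $\mathcal S$, so
$$\|P_\gamma(x,\cdot)-P_{\gamma_s}(x,\cdot)\|_{TV}\le C\eta\qquad\text{for }x\notin B_s(\eta).$$

Fix $n$, and let $G_s$ be the event that $\|\gamma_{s+j}-\gamma_s\|>\eta$ for some $j\le n$. Given the past $\mathcal F_s$, couple the sampler maximally, step by step, with the homogeneous chain of kernel $P_{\gamma_s}$. If $X_s\notin B_s(\eta)$, the latter enters $B_s(\eta)$ within $n$ steps with probability at most $Cn\eta$. For a bounded $g$ with $\pi(g)=0$, it follows that
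$$|\mathbb E\{g(X_{s+n})\mid\mathcal F_s\}|\le C\big\{(1-\alpha)^n+n\eta+\mathbb P(G_s\mid\mathcal F_s)+1_{B_s(\eta)}(X_s)\big\}.$$

Let $s\ge n$. Outside $G_{s-n}$, the event $X_s\in B_s(\eta)$ implies $X_s\in B_{s-n}(2\eta)$. This requires either $n$ consecutive rejections or a candidate in that slab. Hence
$$\mathbb P\{X_s\in B_s(\eta)\}\le\mathbb P(G_{s-n})+(1-\alpha)^n+Cn\eta .$$

By (6) and Markov's inequality, $\sum_{s\le t}\mathbb P(G_s)\le Cn\eta^{-1}\log(t+n)$. The variables $g(X_{s+n})-\mathbb E\{g(X_{s+n})\mid\mathcal F_s\}$ are orthogonal at lags of $n$ or more. Altogether,
$$\mathbb E\Big|\sum_{s\le t}g(X_s)\Big|\le C\big\{n+\sqrt{nt}+t(1-\alpha)^n+nt\eta+n\eta^{-1}\log(t+n)\big\}.$$
With $n=\lceil t^{1/8}\rceil$ and $\eta=t^{-1/2}$, this is at most $Ct^{3/4}$.

Sum the resulting bounds on the averages along $t=j^8$, and use the boundedness of $g$ between these times. This gives $\mathbb E\sup_{t'\ge t}|t'^{-1}\sum_{s\le t'}g(X_s)|\to0$. Finally, on $\mathcal S$, every half-space agrees with a member of a finite family outside one of finitely many thin slabs. The convergence is therefore uniform over half-spaces. ■

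Let $\theta_t$ be the pair of vectors $t^{-1}\sum_{s\le t}\psi(X_s)1_{\mathcal S_i(s-1)}(X_s)$, $i=1,2$. After the pre-adaptation, the frontier is $\Lambda(\theta_t)$. The map $\Lambda$ is smooth on the open set $U$ where both masses are positive, the means differ, and the regularized covariances are positive definite.

For an oriented hyperplane $\Lambda_0$, let $\Gamma(\Lambda_0)$ be the pair of integrals of $\psi\pi$ over its two sides. The map $\Gamma$ is Lipschitz. Let $\Theta_\tau$ be the flow on $U$ of
$$\dot\theta=\Gamma(\Lambda(\theta))-\theta .\tag{7}$$

**Lemma 2.** *Let $\theta^*$ be an asymptotically stable equilibrium of (7). If the initial frontier $\Lambda_0$ is such that $\Gamma(\Lambda_0)$ is in the basin of $\theta^*$, then $\mathbb P(\theta_t\to\theta^*)\to1$ as $t_0\to\infty$.*

*Proof.* Let $\mathcal K$ be the union of two closed balls in the basin, centred at $\theta^*$ and $\Gamma(\Lambda_0)$. The flow converges to $\theta^*$ uniformly on $\mathcal K$. The forward orbit of $\mathcal K$ has a compact neighbourhood $\mathcal K'\subset U$. We take $\delta$ below the least distance between the two means on $\mathcal K'$.

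Let $h\ge1/t$ be small and $t'=\lceil(1+h)t\rceil$. Between $t$ and $t'$, and within $\mathcal K'$, the state and the frontier move by $O(h)$. Only points in a slab of width $O(h)$ are assigned differently than under $\Lambda(\theta_t)$, and there are $O(h^2t+t\Delta_t)$ of them. Thus
$$\theta_{t'}=\theta_t+h\{\Gamma(\Lambda(\theta_t))-\theta_t\}+O(h^2+\Delta_t+1/t).$$
This is a perturbed Euler step for (7) in the time $\log t$. Choose $h=(\Delta_t+1/t)^{1/2}$. For $\theta_t\in\mathcal K$ and any fixed $T$, Gronwall's lemma gives
$$\max_{t\le t'\le te^T}\|\theta_{t'}-\Theta_{\log(t'/t)}(\theta_t)\|\le C_T(\Delta_t+1/t)^{1/2},\tag{8}$$
provided that the right side is small enough to keep the state in $\mathcal K'$.

Now $\theta_{t_0}=\Gamma(\Lambda_0)+O(\Delta_{t_0})$. Choose $T$ so that, after time $T/2$, the flow has brought $\mathcal K$ into the inner half of the ball around $\theta^*$. Suppose that $\Delta_{t_0}+1/t_0$ is below a fixed constant, an event whose probability tends to $1$ by Lemma 1. Induction with (8) shows that $\theta_t$ stays in $\mathcal K'$, and is in $\mathcal K$ at the start of each successive window. Since $\Delta_t\to0$, applying (8) with arbitrarily large $T$ gives $\theta_t\to\theta^*$. ■

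## 5. LIMIT OF THE FRONTIER

### 5.1. Monotone retreat

Because old points are never reassigned, the frontier has a memory and might be expected to overshoot. The next result shows that it does not when it moves toward the region with the smaller value of $p_is_i$. It does not require the models of Section 3.3.

**Theorem 1.** *Let $\pi$ be as in Section 3.2. Suppose that $r(c_0)<c_0$ and that $p_1s_1\le p_2s_2$ at $c_0$. Then there is a largest balanced point $c^*<c_0$. If $r'(c^*)<1$ and $\kappa(c^*)<1$, the frontier settles at $c^*$ when started from $\{x_1=c_0\}$, or from any sufficiently close hyperplane.*

*Proof.* As $c\downarrow a_-$, we have $D_1\to0$ while $D_2$ has a positive limit. So $r(c)>c$ near $a_-$, and $c^*$ exists.

*Step 1: reduction to the axis.* Suppose that the regions carry the densities $W(x_1)\pi$ and $\{1-W(x_1)\}\pi$, where $W$ is nonincreasing and nonconstant, with values in $[0,1]$. Let $p_i,m_i,v_i,s_i$ now refer to $Wf$ and $(1-W)f$; then $m_1<m_2$. By symmetry, both means lie on the first axis and both covariances are block diagonal. The frontier is therefore $x_1=\mathcal C(W)$, where
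$$\mathcal C(W)=m_1+\zeta s_1=m_2-\zeta s_2,\qquad\zeta=\frac{m_2-m_1}{s_1+s_2}>0 .$$
The solution of (7) started from the exact moments of the cut $c_0$ has this form, with
$$W_\tau(x)=e^{-\tau}1_{\{x\le c_0\}}+\int_0^\tau e^{u-\tau}1_{\{x\le c(u)\}}\,du,\qquad c(\tau)=\mathcal C(W_\tau).$$

*Step 2: effect of a transfer of mass.* Let $W$ vary with derivative $\dot W$. Differentiating both expressions for $\mathcal C$ and eliminating $\dot\zeta$ yields
$$(s_1+s_2)\,\dot{\mathcal C}=s_2(\dot m_1+\zeta\dot s_1)+s_1(\dot m_2-\zeta\dot s_2).$$
Put $u_1=(x-m_1)/s_1$ and $u_2=(m_2-x)/s_2$. The derivatives of a mean and a variance then give
$$\dot{\mathcal C}=\frac{s_1s_2}{s_1+s_2}\int J\,\dot Wf\,dx,\qquad J(x)=\sum_{i=1}^2\frac1{p_i}\Big\{u_i+\frac\zeta2\Big(u_i^2-\frac{v_i}{s_i^2}\Big)\Big\}.$$
With $y=x-\mathcal C$, we have $u_1=\zeta+y/s_1$ and $u_2=\zeta-y/s_2$. Using $v_i\le s_i^2$ and dropping the nonnegative terms in $y^2$,
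$$J(x)\ge(1+\zeta^2)\Big\{\frac{\zeta}{2p_1p_2}+y\Big(\frac1{p_1s_1}-\frac1{p_2s_2}\Big)\Big\}.$$
If Region $i$ carries the measure $\nu_i$, then
$$p_i^2s_i^2=\tfrac12\iint(x-x')^2\,d\nu_i\,d\nu_i+\epsilon p_i^2,$$
which increases with $\nu_i$. The inequality $p_1s_1\le p_2s_2$ therefore holds whenever $W\le1_{\{x\le c_0\}}$. For all such $W$,
$$J(x)>0\qquad\text{for every }x\ge\mathcal C(W).\tag{9}$$

*Step 3: monotonicity.* Let $1_{\{x\le c^*\}}\le W\le1_{\{x\le c_0\}}$, with $W$ not almost everywhere equal to the lower bound. Move along the segment from $1_{\{x\le c^*\}}$ to $W$. The value of $\mathcal C$ starts at $c^*$, and by (9) its derivative is positive whenever $\mathcal C\le c^*$. Hence $\mathcal C(W)>c^*$. In particular, $c^*<c(0)=r(c_0)<c_0$.

Suppose that $c(\cdot)$ is nonincreasing and at least $c^*$ on $[0,\tau]$. Then $W_\tau=1$ to the left of $c(\tau)$, $W_\tau\ge e^{-\tau}$ on $(c(\tau),c_0]$, and $W_\tau=0$ to the right of $c_0$. The previous paragraph gives $c(\tau)>c^*$. Moreover, $\dot W_\tau=1_{\{x\le c(\tau)\}}-W_\tau$ is negative on $(c(\tau),c_0]$ and zero elsewhere, so (9) gives $\dot c(\tau)<0$.

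Both inequalities are strict, and so they persist by continuity. The nonincreasing functions between the two indicators form a compact set in $L^1$, so the solution stays in a compact subset of $U$ and exists for all time.

Thus $c(\tau)$ decreases to some $c_\infty\in[c^*,c_0)$, and $W_\tau\to1_{\{x\le c_\infty\}}$ almost everywhere. It follows that $r(c_\infty)=c_\infty$, so $c_\infty=c^*$. The solution converges to $\theta^*=\Gamma(\{x_1=c^*\})$.

*Step 4: stability.* Write nearby hyperplanes as $x_1=c+b^Tx_\perp$. The eigenvalues of the Jacobian of (7) at $\theta^*$ are $-1$ and the numbers $\ell-1$, where $\ell$ is an eigenvalue of the derivative of $\Lambda\circ\Gamma$ at $(c^*,0)$. This map sends $(c,0)$ to $(r(c),0)$, so its derivative is block triangular, with first block $r'(c^*)$.

Let $V$ be the integral in (3). To first order, a tilt $b$ makes the transverse means of the two regions equal to $Vb/p_1$ and $-Vb/p_2$. The new frontier is orthogonal to the difference of the means, so its tilt is $Vb/\{p_1p_2(m_2-m_1)\}$. The second block is therefore the symmetric matrix (3).

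All eigenvalues of the Jacobian are thus negative. The basin of $\theta^*$ is open and contains the moments of the cut $c_0$, so Lemma 2 concludes the proof. ■

Since $r(c)<c$ on $(c^*,c_0]$, we always have $r'(c^*)\le1$. Equality is exceptional.

**Lemma 3.** *On an interval where $e_1\ne e_2$, for almost every $\epsilon>0$, no balanced point has $r'=1$.*

*Proof.* By (2), $r(c)-c$ is a positive $C^1$ multiple of
$$e_2^2s_1^2-e_1^2s_2^2=(e_2^2-e_1^2)\{\epsilon-\epsilon^*(c)\},\qquad\epsilon^*=\frac{e_1^2v_2-e_2^2v_1}{e_2^2-e_1^2}.$$
The function $\epsilon^*$ is $C^1$ and does not involve $\epsilon$. A balanced point with $r'=1$ makes $\epsilon$ a critical value of $\epsilon^*$. These values form a null set by Sard's theorem. ■

### 5.2. Well-separated modes

**Theorem 2.** *Assume (LC) or (N), and suppose that $R>\omega$ on a compact interval $[b,c_0]$.*

*(i) There exist $L_0$ and $\epsilon_0>0$ such that, for $L\ge L_0$ and almost every $\epsilon<\epsilon_0$, the frontier started from $\{x_1=c\}$, for any $c\in[b,c_0]$, settles at one and the same point $c^*<b$. This is also true of all sufficiently close initial hyperplanes.*

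*(ii) Under (N), if $R>\omega$ on $(-\infty,c_0]$, then as $L\to\infty$ and $\epsilon L^2\to0$,*
$$c^*=\mu_\pi-\sigma_\pi+o(L)=-\big\{\sqrt{w(1-w)}-(1-w)\big\}L+o(L).$$

*Proof.* Let $\epsilon\le1$. After division by $L$, the conditional law of $x_1$ to the right of $c$ approaches, with its first two moments, a law on $\{0,1\}$. The mass at $1$ is $q=(1-w)/\{1-wH_1(c)\}$. Uniformly on $-0.22L\le c\le c_0$, therefore,
$$D_2(c)=\frac{q-c/L}{\sqrt{q(1-q)}}+o(1).\tag{10}$$
On $[b,c_0]$, this gives $D_2^2\to\omega/(1-H_1)$ uniformly. On the same interval, $D_1^2\to R/(1-H_1)$ uniformly as $L\to\infty$ and $\epsilon\to0$.

So, for large $L$ and small $\epsilon$, (2) gives $r(c)<c$ throughout $[b,c_0]$. Also $p_1s_1\le p_2s_2$ there, since the first is bounded and the second is of order $L$. Every starting point in $[b,c_0]$ thus has the same $c^*<b$ in Theorem 1.

For $c\le c_0$, $e_1$ is bounded by (5), while $e_2\ge\mu_\pi-c_0\to\infty$. Lemma 3 gives $r'(c^*)<1$ for almost every $\epsilon$. This proves (i) under (LC).

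Under (N), rescale so that $\sigma_1=1$, and let $I=[-0.22L,c_0]$. For large $L$, we have $(L-c)/\sigma_2-|c|\ge0.024L$ on $I$. The second mode and the truncation then cause uniformly vanishing relative errors in $f(c)$ and in $\int_{x\le c}(c-x)^jf\,dx$ for $j=0,1,2$. Hence, uniformly on $I$, the quantities $e_1$, $v_1$ and $f/p_1$ are $1+o(1)$ times their standard normal values. For the standard normal,
$$f/p_1=-m_1,\qquad\text{and}\qquad e_1\sim|c|^{-1},\quad v_1\sim c^{-2}\quad\text{as }c\to-\infty .$$

At $c=-0.22L$, it follows that $D_1\le1+o(1)$. By (10), $D_2$ tends there to $(1.22-w)/\sqrt{w(1-w)}$. This exceeds $1$, because
$$\sqrt{w(1-w)}-(1-w)\le(\sqrt2-1)/2<0.22 .$$
So $r(c)>c$ at that point, and $c^*\in I$.

On $I$, the integral in (3) is at most $\{1+o(1)\}f(c)I_{d-1}$. Since $p_2(m_2-m_1)=\mu_\pi-m_1$,
$$\kappa(c^*)\le\frac{|m_1|}{\mu_\pi+|m_1|}+o(1)\le\frac{0.22}{1.22-w}+o(1)<1$$
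for large $L$. Theorem 1 now proves (i).

For (ii), a finite limit point of $c^*$ would lie in $(-\infty,c_0]$ and satisfy $R=\omega$, which is excluded. So $c^*\to-\infty$. Since $c^*\in I$ and $\epsilon L^2\to0$, we get $D_1(c^*)\to1$. Then $D_2(c^*)\to1$ and $q\to1-w$, and (10) gives the limit of $c^*/L$. Finally, $\mu_\pi/L\to1-w$ and $\sigma_\pi/L\to\sqrt{w(1-w)}$. ■

In dimension one, the opposite inequality sends the frontier into the valley.

**Theorem 3.** *Assume (LC), suppose that $R<\omega$ on $[c_0,\infty)$, and fix $b>c_0$. For all large $L$, every $\epsilon\in(0,1]$ and every initial frontier in $[c_0,b]$,*
$$\mathbb P\big(b\le\liminf c_t\le\limsup c_t\le L-b\big)\to1\qquad\text{as }t_0\to\infty .$$

*Proof.* The mirror image of $R$ for the second mode is
$$\tilde R(b')=H_2(-b')\,\frac{\{\mathbb E(Z_2+b'\mid Z_2>-b')\}^2}{\operatorname{Var}(Z_2\mid Z_2>-b')},$$
which tends to $0$ as $b'\to\infty$. Choose $b'\ge b$ such that $R<\omega\{1-H_2(-b')\}$ on $[c_0,b]$ and $\tilde R(b')<H_1(c_0)/\omega$.

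Consider any split of $f$ into measures $\nu_1+\nu_2$ such that $\nu_2$ vanishes to the left of some $a\in[c_0,b]$ and $\nu_1$ vanishes to the right of $L-b'$. We claim that, for large $L$, the resulting frontier $\mathcal C=(s_2m_1+s_1m_2)/(s_1+s_2)$ satisfies
$$a<\mathcal C<L-b' .\tag{11}$$
The first inequality is equivalent to $(a-m_1)/s_1<(m_2-a)/s_2$.

Let $P,M,Q$ be the integrals of $1$, $a-x$ and $(a-x)^2$ against $\nu_1$. Then $(a-m_1)/s_1=M/\sqrt{PQ-M^2+\epsilon P^2}$. Mass to the right of $a$ decreases $M$ and increases $P$ and $Q$. This ratio is therefore at most
$$D_1(a)\le\big[R(a)/\{1-H_1(a)\}\big]^{1/2}+o(1).$$

After division by $L$, the measure $\nu_2$ concentrates on $\{0,1\}$. Up to $o(1)$, its mass near $0$ is at most $w\{1-H_1(a)\}$, and its mass near $1$ is at least $(1-w)\{1-H_2(-b')\}$. Hence, uniformly over the splits,
$$\frac{m_2-a}{s_2}\ge\Big[\frac{\omega\{1-H_2(-b')\}}{1-H_1(a)}\Big]^{1/2}-o(1).$$
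The choice of $b'$ gives the first inequality in (11). The second follows from the mirror argument and $\tilde R(b')<H_1(c_0)/\omega$.

Now fix $L$ and $\epsilon$. There is a $g>0$ such that $a+g\le c_t\le L-b'$ whenever $t\ge t_0$, $a\in[c_0,b]$, and the following hold:

- $\Delta_t\le g$;
- with at most $gt$ exceptions, the sample points left of $a$ were assigned to Region 1 and those right of $L-b'$ to Region 2.

Indeed, a sequence of counterexamples with $g\to0$ would have a weak limit point contradicting (11).

On the event $\Delta_{t_0}\le g$, induction with $a=c_0$ shows that $c_t\in[c_0,L-b']$ for all $t$. If $c_t\ge a$ eventually, for some $a\in[c_0,b]$, then $c_t\ge a+g$ eventually. After finitely many repetitions, $\liminf c_t\ge b$. By Lemma 1, the probability of this event tends to $1$. ■

Grenon-Godbout and Bédard [2021, Section 4.1] place the initial frontier at the starting point of the chain. We now see what happens when that point is an exact draw from the target.

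**Corollary 1.** *Assume (LC) with $w>1/2$, and let the initial frontier be $X_0\sim\pi$. For every $\eta>0$ there exist $L_0$ and $\epsilon_0>0$ such that, for $L\ge L_0$ and almost every $\epsilon<\epsilon_0$,*
$$\liminf_{t_0\to\infty}\mathbb P\big(c_t\text{ converges to a point with }\pi\text{-mass less than }\eta\text{ on one side}\big)\ge2w-1-\eta .$$
*For each $w\in(1/2,1)$, there are modes for which $2w-1$ cannot be replaced by a larger constant.*

*Proof.* We may take $\eta$ small. By (4), $R>\omega$ wherever $H_1<1-\omega$. Choose $b<c_0$ with $H_1(b)<\eta/2$ and $1-\omega-\eta/3<H_1(c_0)<1-\omega$. Since $w(1-\omega)=2w-1$, for large $L$ the interval $[b,c_0]$ has mass at least $2w-1-\eta$, and the mass to the left of $b$ is less than $\eta$. Apply Theorem 2 conditionally on $X_0$, and then bounded convergence.

For sharpness, take $h_1(x)\propto e^{x}$ for $x\le0$ and $h_1(x)\propto e^{-Kx}$ for $x>0$. Here $K\ge2$ is such that $2/(K+1)<\omega$. Let $h_2(x)=h_1(-x)$.

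For $c\le0$, we have $R=1-H_1$. For $c>0$, the conditional mean in $R$ is at most $1+c$ and the conditional variance is at least $1/2$. So $R(c)\le2(1+c)^2e^{-Kc}/(K+1)<\omega$.

Theorem 3 therefore covers the starting points in the first mode with $H_1>1-\omega$. Since $R\le1<1/\omega$ everywhere, its mirror image covers the starting points in the second mode. Compact sets of such points have total mass arbitrarily close to $1-(2w-1)$ for large $L$. From them, with probability tending to $1$, the frontier ends up between the modes. ■

### 5.3. A safeguard

The failure requires the ratio $k$ in (1) to approach $0$ or $1$, and this is easily prevented.

**Theorem 4.** *Assume (LC), fix $k_0\in(0,1/2]$, and replace $k$ by its projection onto $[k_0,1-k_0]$. There is a constant $C$ such that, for all large $L$, every $\epsilon>0$, every $t_0$ and every initial frontier interior to $\mathcal S$, almost surely*
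$$k_0(1-w)L-C\le\liminf c_t\le\limsup c_t\le L-k_0wL+C .$$
*The case $k_0=1/2$ is OPRA$_0$.*

*Proof.* By Lemma 1, both regions are eventually visited. Let $a=\liminf c_t$. For $a_-<a'<a$, all but finitely many sample points left of $a'$ are assigned to Region 1, and the other points of that region exceed $a'$. Lemma 1 then gives $\liminf\bar x_1\ge m_1(a)$, with the convention $m_1(a_-)=a_-$.

Since $\bar x_2$ exceeds the overall sample mean, $\liminf\bar x_2\ge\mu_\pi$. Also $c_t\ge(1-k_0)\bar x_1+k_0\bar x_2$. By (5) with $c_0=0$ and the monotonicity of $m_1$, we have $m_1(a)\ge\min(a,0)-C_1$ for a constant $C_1$. Hence
$$a\ge(1-k_0)\min(a,0)+k_0\mu_\pi-C_1 .$$
Now $\mu_\pi=(1-w)L+O(1)$. For large $L$, this inequality excludes $a<0$ and gives the lower bound. The upper bound follows by reflection. ■

## 6. EXAMPLES

The numbers in this section are evaluated from the closed-form moments of truncated normal distributions. No simulation is involved.

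### 6.1. Normal modes

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and take $\sigma_1=1$. With $e=c+\phi(c)/\Phi(c)$,
$$R(c)=\{1-\Phi(c)\}\,\frac{e^2}{1+ce-e^2}.$$
The condition $R(c)>\omega$ reads $w>1/\{1+R(c)\}$.

| $c$ | $-2$ | $-1.5$ | $-1$ | $-0.5$ | $0$ | $0.5$ | $1$ |
|---|---|---|---|---|---|---|---|
| $R(c)$ | 1.191 | 1.201 | 1.165 | 1.058 | 0.876 | 0.646 | 0.418 |
| $1/\{1+R(c)\}$ | 0.456 | 0.454 | 0.462 | 0.486 | 0.533 | 0.607 | 0.705 |

TABLE 1: Weight above which a frontier started at $c$ is pushed away from the valley.

Under (N) and for large $L$, Theorem 2 yields a spurious limit as soon as $w\ge0.46$, so equal weights are no protection. If $w\ge0.54$, even a frontier started at the centre of the first mode moves the wrong way.

For $w=0.6$, inequality (4) shows that part (ii) applies whenever $\Phi(c_0)<1/3$. The limit is then near $-0.09L$, while the modes are at $0$ and $L$.

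### 6.2. Moderate separation

Grenon-Godbout and Bédard [2021, Section 3] motivate regional adaptation with the target $\frac12\mathcal N(-6,4)+\frac12\mathcal N(6,\frac14)$. We restrict it to $[-30,30]$.

| $c$ | $D_1^2$ | $D_2^2$ | sign of $r(c)-c$ |
|---|---|---|---|
| 6.50 | 1.351 | 1.385 | $+$ |
| 6.75 | 1.296 | 1.287 | $-$ |

TABLE 2: Squared distances at $\epsilon=0$. Any $\epsilon\le10^{-4}$ changes the entries by less than $0.004$.

At $c=6.5$, we have $p_2s_2<0.02<p_1s_1$. On $[6.5,6.75]$, we have $e_2<0.3$ and $e_1>6$. The mirror image of Theorem 1 and Lemma 3 therefore apply.

For almost every $\epsilon\le10^{-4}$, a frontier started at $6.5$ settles in $(6.5,6.75)$. The left region then contains both modes and more than 92% of the mass. The phenomenon thus occurs in the very example used to introduce the method.

## 7. DISCUSSION

The Mahalanobis rule rewards a region for being spread out, and a region that contains two distant modes is very spread out. Increasing the separation does not remove the spurious limits. Neither does a longer pre-adaptation, which is the regime of our results. In dimension one the sampler still satisfies a law of large numbers (Lemma 1), and the same is true in any dimension on the events considered here. What is lost is regional adaptation, since both modes end up sharing one proposal distribution.

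Our results have limits. They give no rate in $t_0$ or $t$. In Theorem 2(ii) with $w>1/2$, the small region is visited so rarely that the approach to its limit may be extremely slow. For $d\ge2$, we treat only initial hyperplanes nearly orthogonal to the axis of the modes. The converse and the safeguard are proved only for $d=1$, and we have not considered parallel chains or more than two regions.

Bounding $k$ away from $0$ and $1$ costs nothing, and it retains the Mahalanobis correction between modes of comparable scales. Theorem 4 suggests adopting such a bound by default.
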